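# Causal First-Order Necessary Conditions in State Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayne and Vinter showed that, under pathwise state constraints, their first-order minimax condition and the minimum principle are incomparable. We derive a necessary condition, the causal minimax condition, that implies both. The setting is a fixed time interval, a fixed initial state, a compact control set and data continuously differentiable in the state. No constraint qualification is imposed. The condition has an equivalent form in terms of approximate multipliers. For autonomous problems, it is strictly stronger than the first-order minimax condition combined with the minimum principle and the Arutyunov–Aseev left endpoint condition on every terminal subinterval. We also prove a converse: a process that satisfies the condition is a minimizer for a time-dependent problem, with one extra state variable, whose first-order data are the original ones padded with zeros. The condition therefore implies every necessary condition for the time-dependent class that uses only these data and is unaffected by padding. For one state constraint with Lipschitz gradient along the trajectory, the extra variable is not needed and the condition reduces to a family of exact multiplier rules.

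**Keywords** Optimal control · Necessary conditions · Minimum principle · State constraints · Degeneracy

**Mathematics Subject Classification** 49K15 · 49K35

## 1 Introduction

Mayne and Vinter [1] compared the minimum principle with two conditions that come from the convergence theory of algorithms [2,3]: the first-order minimax condition and its integrated form. Their main theorem [1, Thm. 7.4] concerns problems with pathwise state constraints. It says that the integrated condition is equivalent to the minimum principle, and that the minimum principle and the first-order minimax condition do not imply one another. Each of the two therefore misses information contained in the linearization of the problem. This raises the question of what a condition using all of that information would look like.

One source of loss is well known. If a state constraint is active at the initial time, a multiplier concentrated there satisfies the minimum principle for every admissible process. Arutyunov and Aseev [4] added endpoint conditions on the Hamiltonian, which rule out such multipliers under a controllability hypothesis. Other nondegenerate principles, under hypotheses of inward pointing type, are due to Ferreira, Fontes and Vinter [5], Rampazzo and Vinter [6], Lopes, Fontes and de Pinho [7], Karamzin and Pereira [8], and Fusco and Motta [9]. The qualification in [7] is of integral type and is the closest in spirit to what follows. Several of these papers allow nonsmooth data, which we do not consider.

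Our starting point is that the linearization error at time $t$ depends only on the variation up to time $t$. A variation therefore need not enter the interior of the state constraint by a fixed amount. A margin proportional to its size so far is enough. Excluding all variations that reduce the cost with such a margin gives the *causal minimax condition*. For problems with a fixed initial state, a compact control set and data continuously differentiable in the state (hypotheses (H1)–(H2) below), we prove the following.

The condition is necessary, and it is equivalent to a *causal minimum principle* with approximate multipliers. It implies an exact multiplier rule, the *tail minimum principle*, which in turn implies both of the incomparable conditions of [1]. For autonomous problems, the tail principle also yields the left endpoint condition of [4] on every interval $[\tau,1]$. Two examples show that the causal condition is strictly stronger than the tail principle, and the tail principle strictly stronger than the two conditions of [1] together.

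We then show that this strengthening cannot be continued. Every process satisfying the causal minimax condition is a minimizer for some time-dependent problem with the same first-order data, apart from zeros corresponding to one extra state variable. Testing a first-order condition by constructing a problem with prescribed derivatives is an idea from nonlinear programming, used by Gould and Tolle [10]. For a single state constraint with Lipschitz gradient along the trajectory, we remove the extra variable and show that the tail principle is equivalent to the causal condition. Finally, we extend the necessary condition and its converse to endpoint equality constraints.

## 2 Problem Formulation

We study the problem

$$
(S)\quad\begin{cases}
\text{Minimize } g_0(x(1)) \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in\Omega,\quad \text{a.e. } t\in[0,1],\\
h_k(t,x(t))\le 0,\quad t\in[0,1],\ k=1,\dots,N_s,\\
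x(0)=x_0,\quad g_j(x(1))\le 0,\quad j=1,\dots,r,
\end{cases}
$$

with state in $\mathbb R^n$ and $\Omega\subset\mathbb R^m$. A *control* is a measurable $\Omega$-valued function. A *process* $(x,u)$ consists of a control and the corresponding absolutely continuous solution with $x(0)=x_0$. It is *admissible* if it meets the remaining constraints. The following hypotheses are in force throughout.

- **(H1)** $\Omega$ is compact and the $g_j$ are continuously differentiable. The $h_k$ are differentiable in $x$, and $h_k$ and $\nabla_xh_k$ are continuous.
- **(H2)** $f$ is measurable in $t$ and differentiable in $x$, the functions $f$ and $\nabla_xf$ are continuous in $(x,u)$, and $|f(t,x,u)|\le c(1+|x|)$ for some $c$. For $x$ in any bounded set, $\nabla_xf$ is bounded and has a modulus of continuity in $x$ that is independent of $(t,u)$.

The problem is *autonomous* if $f$ and the $h_k$ do not depend on $t$. In that case (H1)–(H2) are the hypotheses of [1].

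*Notation.* We write $\vee$ and $\wedge$ for maximum and minimum, $\delta_t$ for the unit mass at $t$, and $\Lambda_q$ for the unit simplex in $\mathbb R^q$. A maximum over the empty set is $-\infty$.

Fix an admissible process $(\bar x,\bar u)$, and add a constant to $g_0$ so that $g_0(\bar x(1))=0$. The *first-order data* at $(\bar x,\bar u)$ are

$$
\begin{aligned}
F(t)&:=\nabla_xf(t,\bar x(t),\bar u(t)), & \Delta f(t,u)&:=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t)),\\
a_k(t)&:=h_k(t,\bar x(t)), & \nu_k(t)&:=\nabla_xh_k(t,\bar x(t)),\\
b_j&:=g_j(\bar x(1)), & c_j&:=\nabla g_j(\bar x(1)).
\end{aligned}\tag{1}
$$

Let $S(t,s)$ be the transition matrix of $\dot y=F(t)y$, and put

$$I:=\{j\ge0:b_j=0\},\qquad A_k:=\{t:a_k(t)=0\},\qquad V(t):=\operatorname{co}\Delta f(t,\Omega).$$

A *variation* is an arc $y(t)=\int_0^tS(t,s)e(s)\,ds$ whose *forcing term* $e$ is a measurable selection of $V$. The set $Y$ of variations contains $0$. It is convex, and it is compact in the uniform norm by the usual compactness of trajectories of bounded, convex valued differential inclusions [11, Ch. 2]. We write $Y_\tau$ for the variations that vanish on $[0,\tau]$.

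Given numbers $\lambda_0,\dots,\lambda_r\ge0$ and finite Borel measures $\mu_k\ge0$ on $[0,1]$, the associated *costate* is the left continuous function

$$p(t):=S^T(1,t)\sum_j\lambda_jc_j+\sum_k\int_{[t,1]}S^T(s,t)\nu_k(s)\,\mu_k(ds).\tag{2}$$

Note that $p(t)$ includes any atom at $t$. By Fubini's theorem, every $y\in Y$ satisfies

$$\sum_j\lambda_jc_j\cdot y(1)+\sum_k\int\nu_k\cdot y\,d\mu_k=\int_0^1p\cdot e\,dt.\tag{3}$$

Let $D_\tau$ be the set of $(\lambda,\mu)$ such that $\lambda_j=0$ for $j\notin I$, $\operatorname{supp}\mu_k\subset A_k\cap[\tau,1]$, and $\sum_j\lambda_j+\sum_k\mu_k([0,1])=1$. This set is convex and weak\* compact.

The two conditions of [1] now read as follows. The *minimum principle on $[\tau,1]$* holds if some $(\lambda,\mu)\in D_\tau$ satisfies

$$p(t)\cdot\Delta f(t,u)\ge0\quad\text{for all }u\in\Omega\tag{4}$$

at a.e. $t\in[\tau,1]$. The classical principle is the case $\tau=0$. The *first-order minimax condition* holds if, for a.e. $t$ and all $u\in\Omega$,

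$$\max_{j\in I}c_j\cdot S(1,t)\Delta f(t,u)\ \vee\ \max_k\max_{s\in A_k\cap[t,1]}\nu_k(s)\cdot S(s,t)\Delta f(t,u)\ge0.\tag{5}$$

(In [1, Thm. 7.1] the second term is printed with $\Delta f$ evaluated at the later time. The form (5) is the one used in the proof there.)

## 3 Analytical Tools

*1. A Minimax Theorem.* We use the following special case of Fan's theorem [12].

**Theorem 3.1** *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space and $Z$ a nonempty convex set. If $\mathcal L:X\times Z\to\mathbb R$ is affine in each variable and continuous in the first, then*

$$\min_X\sup_Z\mathcal L=\sup_Z\min_X\mathcal L,\qquad \max_X\inf_Z\mathcal L=\inf_Z\max_X\mathcal L.$$

*2. Relaxation with a Vanishing Tolerance.* A *relaxed field* is a function $\sum_{i=1}^{n+1}\theta_i(t)f(t,x,u_i(t))$, where $\theta:[0,1]\to\Lambda_{n+1}$ is measurable and the $u_i$ are controls. Uniform approximation of relaxed trajectories is too crude for us, because our margins vanish at the time when a variation begins. Relaxation with a time-varying tolerance was studied by Ingalls, Sontag and Wang [13]. There the tolerance may degenerate at the right end of the interval and the initial state is allowed to move. Here it degenerates at the left end and the initial state is fixed.

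We need two standard consequences of Lyapunov's convexity theorem for integrable vector functions on an interval $J$ (see [14, Ch. 16] and [15]).

- (L1) Given $G_1,\dots,G_q$ and a measurable $\theta:J\to\Lambda_q$, there is a measurable partition $\{E_i\}$ of $J$ with $\sum_i\int_{E_i}G_i=\int_J\sum_i\theta_iG_i$.
- (L2) Given $G$, there is an increasing family of measurable sets $B_\theta$, $0\le\theta\le1$, with $B_0=\emptyset$, $B_1=J$ and $\int_{B_\theta}G=\theta\int_JG$.

**Lemma 3.1** *Let $f^1,\dots,f^q$ be relaxed fields, $\Xi$ a compact subset of $C([0,1];\mathbb R^n)$, $\tau\in[0,1)$, and $\rho:(\tau,1]\to(0,\infty)$ nondecreasing. Then there are controls $u_\beta$ on $[\tau,1]$, $\beta\in\Lambda_q$, such that $\operatorname{meas}\{u_\beta\ne u_{\beta'}\}\to0$ as $\beta'\to\beta$, and*

$$\Big|\int_\tau^t\Big[f(s,z(s),u_\beta(s))-\sum_l\beta_lf^l(s,z(s))\Big]ds\Big|\le\rho(t)\tag{6}$$

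*for all $z\in\Xi$, $\beta\in\Lambda_q$ and $t\in(\tau,1]$.*

**Proof** On a ball containing the values of all $z\in\Xi$, let $K>0$ bound $|f|$ and let $L>0$ be a Lipschitz constant for $f$ in $x$. Partition $(\tau,1]$ into intervals $J=(s_J,s_J']$, accumulating only at $\tau$, with $s_J>\tau$ and $4K|J|\le\rho(s_J)$.

For each $J$, take a finite $\rho(s_J)/(4L)$-net $\Xi_J$ of $\Xi$. By (L1) there are controls $v_l$ on $J$ with

$$\int_Jf(s,z(s),v_l(s))\,ds=\int_Jf^l(s,z(s))\,ds\quad\text{for all }z\in\Xi_J.$$

Apply (L2) to the function whose components are $1$ and all the $f(\cdot,z(\cdot),v_l(\cdot))$, $z\in\Xi_J$, $1\le l\le q$. Set $u_\beta:=v_l$ on $B_{\beta_1+\dots+\beta_l}\setminus B_{\beta_1+\dots+\beta_{l-1}}$. Since $\operatorname{meas}B_\theta=\theta|J|$, the controls have the stated continuity property.

The integral over $J$ of the bracket in (6) is zero for $z\in\Xi_J$. Its norm is therefore at most $\rho(s_J)|J|/2$ for every $z\in\Xi$. Hence the intervals preceding the one that contains $t$ contribute at most $\rho(t)/2$ to (6). The interval $J$ containing $t$ contributes at most $2K|J|\le\rho(t)/2$. $\square$

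*3. Causal First-Order Approximations.* We measure the size of a variation up to time $t$ by

$$N_y(t):=|y(t)|+\int_0^t|y(s)|\,ds.$$

**Proposition 3.1** *Take $y^1,\dots,y^q\in Y$ and $\varepsilon>0$. Put $N:=\sum_lN_{y^l}$ and $y_\alpha:=\sum_l\alpha_ly^l$. For every sufficiently small $\sigma>0$ there are processes $(x_\alpha,u_\alpha)$, $\alpha\in\Lambda_q$, such that $\alpha\mapsto x_\alpha$ is continuous in the uniform norm and, for all $\alpha,j,k,t$:*

- *(a) $|x_\alpha(t)-\bar x(t)-\sigma y_\alpha(t)|\le\varepsilon\sigma N(t)$;*
- *(b) $g_j(x_\alpha(1))\le\sigma\big(b_j+c_j\cdot y_\alpha(1)+\varepsilon N(1)\big)$;*
- *(c) $h_k(t,x_\alpha(t))\le\sigma\big(a_k(t)+\nu_k(t)\cdot y_\alpha(t)+\varepsilon N(t)\big)$.*

**Proof** Let $R(t):=\sum_l\int_0^t|y^l|$ and $0<\sigma<1$. If $R(1)=0$, the nominal process will do. Otherwise let $\tau<1$ be the last zero of $R$.

All state trajectories, and all the arcs $z_\alpha:=\bar x+\sigma y_\alpha$, lie in a fixed ball. On this ball, let $L$ bound $|\nabla_xf|$ and let $\omega$ be a nondecreasing modulus of continuity for $\nabla_xf$ in $x$. Let $C$ bound the $|y^l|$.

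Put $f^0(t,x):=f(t,x,\bar u(t))$. By Carathéodory's theorem and measurable selection, there are relaxed fields $f^l$ such that $f^l(t,\bar x(t))-f^0(t,\bar x(t))$ is the forcing term of $y^l$. With $f_\alpha:=(1-\sigma)f^0+\sigma\sum_l\alpha_lf^l$, we have $\dot z_\alpha=f_\alpha(t,\bar x)+\sigma Fy_\alpha$. On the segment from $\bar x(t)$ to $z_\alpha(t)$, the matrix $\nabla_xf_\alpha$ differs from $F(t)$ by at most $\omega(\sigma C)+2\sigma L$. Thus

$$|f_\alpha(t,z_\alpha(t))-\dot z_\alpha(t)|\le\sigma\big(\omega(\sigma C)+2\sigma L\big)|y_\alpha(t)|\quad\text{a.e.}\tag{7}$$

Apply Lemma 3.1 to $f^0,\dots,f^q$, with $\Xi=\{z_\alpha:\alpha\in\Lambda_q\}$ and $\rho=\sigma^2R$. Let $u_\alpha$ be the control for $\beta=(1-\sigma,\sigma\alpha)$, extended by $\bar u$ to $[0,\tau]$. By Gronwall's inequality, its trajectory $x_\alpha$ depends continuously on $\alpha$. On $[0,\tau]$ we have $x_\alpha=z_\alpha=\bar x$. For $t>\tau$, (6) and (7) give

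$$|x_\alpha(t)-z_\alpha(t)|\le L\int_\tau^t|x_\alpha-z_\alpha|\,ds+\sigma\kappa_\sigma R(t),\qquad\kappa_\sigma:=\sigma+\omega(\sigma C)+2\sigma L.$$

Since $R$ is nondecreasing, it follows that $|x_\alpha(t)-z_\alpha(t)|\le e^L\sigma\kappa_\sigma R(t)$. As $\kappa_\sigma\to0$, this proves (a).

The same estimate and the uniform continuity of $\nabla_xh_k$ on compact sets show that

$$h_k(t,x_\alpha(t))\le a_k(t)+\sigma\nu_k(t)\cdot y_\alpha(t)+o(\sigma)N(t),$$

uniformly in $t$ and $\alpha$. Since $a_k\le\sigma a_k$, we obtain (c). The proof of (b) is the same. $\square$

## 4 Necessary Conditions of Optimality

**Theorem 4.1 (The Causal Minimax Condition)** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be a minimizer for (S). Then, for every $y\in Y$ with $y(1)\ne0$,*

$$\max_{0\le j\le r}\frac{b_j+c_j\cdot y(1)}{N_y(1)}\ \vee\ \max_k\ \sup_{\{t\,:\,N_y(t)>0\}}\frac{a_k(t)+\nu_k(t)\cdot y(t)}{N_y(t)}\ \ge\ 0.\tag{8}$$

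Call $y\in Y$ a *descent variation*, with margin $\gamma>0$, if $y(1)\ne0$ and

$$b_j+c_j\cdot y(1)+\gamma N_y(1)\le0,\qquad a_k(t)+\nu_k(t)\cdot y(t)+\gamma N_y(t)\le0\tag{9}$$

for all $j\ge0$, $k$ and $t$. The second inequality is automatic when $N_y(t)=0$. So the causal minimax condition says exactly that there is no descent variation.

**Proof** Suppose that $y$ is a descent variation with margin $\gamma$. Proposition 3.1, with $q=1$ and $\varepsilon=\gamma/2$, gives a process with $h_k(t,x(t))\le0$ for all $k,t$, and $g_j(x(1))\le-\sigma\gamma N_y(1)/2<0$ for all $j\ge0$. This process is admissible and has lower cost than $(\bar x,\bar u)$, a contradiction. $\square$

The next two theorems follow from Theorem 4.1 and the relations proved in Sect. 5.

**Theorem 4.2 (The Causal Minimum Principle)** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be a minimizer for (S). For each $\varepsilon>0$ there exist numbers $\lambda_j\ge0$ with $\lambda_0=1$, finite measures $\mu_k\ge0$ and an $\mathbb R^n$-valued measure $\xi$ on $[0,1]$ with the following properties.*

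*(a) With $\bar\mu:=\sum_k\mu_k+(\sum_j\lambda_j)\delta_1$, the total variation measure of $\xi$ satisfies*

$$|\xi|(dt)\le\varepsilon\big(\bar\mu(dt)+\bar\mu([t,1])\,dt\big).$$

*(b) With $p$ as in (2) and $p_\xi(t):=p(t)+\int_{[t,1]}S^T(s,t)\,\xi(ds)$,*

$$\operatorname{Res}(\lambda,\mu,\xi):=\int_0^1\max_{u\in\Omega}\{-p_\xi(t)\cdot\Delta f(t,u)\}\,dt+\sum_j\lambda_j|b_j|+\sum_k\int|a_k|\,d\mu_k\le\varepsilon.$$

**Theorem 4.3 (The Tail Minimum Principle)** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be a minimizer for (S). For a.e. $\tau\in[0,1)$ there exists $(\lambda,\mu)\in D_\tau$ whose costate satisfies (4) at a.e. $t\in[\tau,1]$ and also at $t=\tau$.*

**Comments.**

1. By Proposition 3.1(a), it is enough in these theorems that $(\bar x,\bar u)$ minimize among admissible processes whose trajectories are uniformly close to $\bar x$.

2. The three terms of $\operatorname{Res}$ are nonnegative. They measure the failure of the minimum condition and of complementary slackness. Approximate multipliers are a familiar substitute for constraint qualifications, in convex programming [16] and in control with mixed constraints [17]. The particular feature of Theorem 4.2 is (a): the perturbation at time $t$ is controlled by the multipliers on $[t,1]$ alone. A large multiplier at an early time cannot conceal a later violation.

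3. The requirement at $t=\tau$ distinguishes Theorem 4.3 from the minimum principle applied on subintervals. Example One shows its effect.

## 5 Relations Between the Necessary Conditions

**Theorem 5.1** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be any admissible process for (S).*

- *(i) The causal minimax condition and the causal minimum principle are equivalent.*
- *(ii) They imply the tail minimum principle.*
- *(iii) The tail minimum principle implies the first-order minimax condition, and the minimum principle on $[\tau,1]$ for every $\tau\in[0,1)$. If (S) is autonomous, the multiplier on $[\tau,1]$ can be chosen so that*

$$H(t):=\min_{u\in\Omega}p(t)\cdot f(\bar x(t),u)\quad\text{is constant on the closed interval }[\tau,1].\tag{10}$$

- *(iv) There is an autonomous problem with a non-minimizing admissible process that satisfies the first-order minimax condition and the minimum principle on every $[\tau,1]$, but not the tail minimum principle. There is another with a non-minimizing admissible process that satisfies the tail minimum principle, but not the causal minimax condition.*

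**Comment.** Property (10) implies that an atom at $\tau$ does not change the Hamiltonian. This is the left endpoint condition of Arutyunov and Aseev [4]. It excludes a multiplier concentrated at $\tau$ whenever some velocity at $\bar x(\tau)$ points strictly inward for all the active constraints.

**Proof** (i): Fix $\gamma>0$. Let $Z_\gamma$ be the convex set of triples $(\lambda,\mu,\xi)$, with $\lambda,\mu\ge0$ and $\lambda_0=1$, that satisfy Theorem 4.2(a) with $\varepsilon=\gamma$. On $Y\times Z_\gamma$ define

$$\mathcal L:=\sum_j\lambda_j(b_j+c_j\cdot y(1))+\sum_k\int(a_k+\nu_k\cdot y)\,d\mu_k+\int y\cdot d\xi.$$

As in (3), $\mathcal L=\sum_j\lambda_jb_j+\sum_k\int a_k\,d\mu_k+\int_0^1p_\xi\cdot e\,dt$. By measurable selection, $\min_Y\mathcal L=-\operatorname{Res}(\lambda,\mu,\xi)$.

On the other hand, for fixed $y,\lambda,\mu$,

$$\sup_\xi\int y\cdot d\xi=\gamma\int|y|\,d\bar\mu+\gamma\int_0^1|y(t)|\,\bar\mu([t,1])\,dt=\gamma\int N_y\,d\bar\mu.$$

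Hence $\sup_{Z_\gamma}\mathcal L$ equals $c_0\cdot y(1)+\gamma N_y(1)$ if $y$ satisfies (9) for all $j\ge1$, $k$ and $t$, and equals $+\infty$ otherwise.

By Theorem 3.1, $\inf_{Z_\gamma}\operatorname{Res}>0$ if and only if some $y\in Y$ satisfies (9) with strict inequality for $j=0$. Such a $y$ is a descent variation. Conversely, a descent variation with margin $2\gamma$ is such a $y$. The causal minimax condition therefore holds if and only if $\inf_{Z_\gamma}\operatorname{Res}=0$ for every $\gamma>0$. Since $Z_\gamma$ increases with $\gamma$, this is the causal minimum principle.

(ii): The map $t\mapsto\Delta f(t,\cdot)$ is bounded and measurable with values in the separable space $C(\Omega;\mathbb R^n)$. Almost every $\tau\in(0,1)$ is therefore a Lebesgue point of it. Fix such a $\tau$.

Let $Z$ be the convex set of arcs $\zeta(t)=S(t,\tau)v+y(t)$ on $[\tau,1]$, where $v\in V(\tau)$ and $y\in Y_\tau$. Writing $e$ for the forcing term of $y$, define on $D_\tau\times Z$

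$$\mathcal L:=\sum_j\lambda_jc_j\cdot\zeta(1)+\sum_k\int\nu_k\cdot\zeta\,d\mu_k=p(\tau)\cdot v+\int_\tau^1p\cdot e\,dt.$$

It suffices to find $(\lambda,\mu)\in D_\tau$ with $\mathcal L\ge0$ on $Z$. Indeed, taking $y=0$ then gives (4) at $\tau$, and taking $v=0$ gives (4) a.e. on $[\tau,1]$ by measurable selection.

Suppose there is no such multiplier. By Theorem 3.1, some $\zeta\in Z$ has $\max_{D_\tau}\mathcal L<0$. Then $c_j\cdot\zeta(1)<0$ for $j\in I$, and $\nu_k\cdot\zeta<0$ on $A_k\cap[\tau,1]$. By continuity there is $\kappa>0$ such that

$$b_j\wedge(c_j\cdot\zeta(1))\le-\kappa,\qquad a_k(t)\wedge(\nu_k(t)\cdot\zeta(t))\le-\kappa\tag{11}$$

for all $j$, $k$ and $t\in[\tau,1]$.

Write $v$ as a convex combination $\sum_i\theta_i\Delta f(\tau,v_i)$ with $v_i\in\Omega$. For small $\sigma>0$, let $y_\sigma\in Y_\tau$ have forcing term $\sum_i\theta_i\Delta f(t,v_i)$ on $(\tau,\tau+\sigma]$ and $\sigma e(t)$ on $(\tau+\sigma,1]$. Put $d(t):=\sigma\wedge(t-\tau)$. Then

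$$y_\sigma(t)=d(t)\big(\zeta(t)+o(1)\big)\quad\text{as }\sigma\downarrow0,\text{ uniformly in }t\in(\tau,1].\tag{12}$$

To see this for $t\le\tau+\sigma$, note that $y_\sigma(t)/(t-\tau)=v+o(1)$ by the Lebesgue point property, and that $\zeta(t)=v+o(1)$. For later $t$, use

$$y_\sigma(t)=S(t,\tau+\sigma)y_\sigma(\tau+\sigma)+\sigma\int_{\tau+\sigma}^tS(t,s)e(s)\,ds.$$

By (12), $N_{y_\sigma}\le Cd$ on $[\tau,1]$, with $C$ independent of small $\sigma$. By (11) and (12), for small $\sigma$,

$$b_j+c_j\cdot y_\sigma(1)\le-\kappa d(1)/2,\qquad a_k+\nu_k\cdot y_\sigma\le-\kappa d/2\quad\text{on }[\tau,1].$$

Thus $y_\sigma$ is a descent variation, contrary to hypothesis.

(iii): At $t=\tau$, inequality (4) says that an average of the quantities in (5) is nonnegative. So their maximum is nonnegative, and the first-order minimax condition holds.

Now fix $\tau\in[0,1)$. Take times $\tau_i\downarrow\tau$, $\tau<\tau_i<1$, at which the tail principle supplies multipliers, with costates $p_i$, and at which $\dot{\bar x}$ exists and satisfies the state equation. Along a subsequence, the multipliers converge weak\* to an element of $D_\tau$, with costate $p$. By (2),

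$$p_i(\tau_i)\to p(\tau),\qquad p_i(t)\to p(t)\ \text{ for all but countably many }t>\tau.\tag{13}$$

Hence $p$ satisfies (4) a.e. on $[\tau,1]$.

Suppose that (S) is autonomous. By (13) and left continuity, it suffices to prove (10) for each $p_i$ on $[\tau_i,1]$. We drop the index $i$. Constancy on the open interval is the classical conservation law. We give the argument because the process is not assumed to be optimal.

For a.e. $s\in(\tau,1)$ we have $H(s)=p(s)\cdot\dot{\bar x}(s)$. Using $\bar u(s)$ as a competitor in $H(s+\delta)$, for $\delta$ of either sign, we obtain

$$H(s+\delta)-H(s)\le\big(p(s+\delta)-p(s)\big)\cdot\dot{\bar x}(s)+p(s+\delta)\cdot F(s)\big(\bar x(s+\delta)-\bar x(s)\big)+o(|\delta|),$$

uniformly in $s$. Multiply by $\chi(s)/|\delta|$, where $0\le\chi\in C_c^1(\tau,1)$, integrate, and substitute $dp=-F^Tp\,dt-\sum_k\nu_k\,d\mu_k$. By dominated convergence, the two terms containing $F$ cancel as $\delta\to0$. By Fubini's theorem, the term containing $\mu_k$ equals

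$$|\delta|^{-1}\int\chi(t)\,\nu_k(t)\cdot\big(\bar x(t-\delta)-\bar x(t)\big)\,\mu_k(dt)+O(|\delta|).$$

Its upper limit is nonpositive, because $h_k(\bar x(t-\delta))\le0=h_k(\bar x(t))$ on $\operatorname{supp}\mu_k$. The left side tends to $\mp\int\chi'H\,ds$ as $\delta\to0\pm$. Thus $\int\chi'H\,ds=0$ for all such $\chi$, and by left continuity $H$ is constant on $(\tau,1]$.

Averaging $H=p\cdot\dot{\bar x}$ over $(\tau,\tau+\delta)$ and letting $\delta\downarrow0$ identifies the constant as $p(\tau+)\cdot\dot{\bar x}(\tau)$. If $\mu_k(\{\tau\})>0$, then $a_k$ has an interior maximum at $\tau$, so $\nu_k(\tau)\cdot\dot{\bar x}(\tau)=0$. The constant therefore equals $p(\tau)\cdot\dot{\bar x}(\tau)$, which is $H(\tau)$ by (4) at $\tau$.

(iv): See Sects. 6 and 8. $\square$

We turn to the converse of Theorem 4.1. To *pad* the data (1) is to replace $F$, $\Delta f$, $\nu_k$, $c_j$ by $\operatorname{diag}(F,0)$, $(\Delta f,0)$, $(\nu_k,0)$, $(c_j,0)$, keeping $a_k$ and $b_j$. This is the effect of appending to (S) a variable $w$, with $\dot w=0$ and $w(0)=0$, that appears nowhere else.

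**Theorem 5.2** *Assume (H1)–(H2). An admissible process $(\bar x,\bar u)$ satisfies the causal minimax condition if and only if there is a problem $(\tilde S)$ of the form (S) on $\mathbb R^{n+1}$, satisfying (H1)–(H2), such that*

- *(a) $((\bar x,0),\bar u)$ is a minimizer for $(\tilde S)$;*
- *(b) the first-order data of $(\tilde S)$ at this process are the padded data of (S).*

*Consequently, the causal minimax condition implies every property of the first-order data that is unaffected by padding and holds at all minimizers of all problems satisfying (H1)–(H2).*

**Proof** The variations for the padded data are the arcs $(y,0)$, $y\in Y$. So (a) and (b) imply the causal minimax condition, by Theorem 4.1.

Conversely, assume the condition. For each integer $i\ge1$ there is $\epsilon_i>0$ such that every $y\in Y$ satisfying

$$b_j+c_j\cdot y(1)+i^{-1}N_y(1)\le3\epsilon_i,\qquad a_k(t)+\nu_k(t)\cdot y(t)+i^{-1}N_y(t)\le3\epsilon_i\tag{14}$$

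for all $j,k,t$ has $|y(1)|<1/i$. Otherwise, compactness of $Y$ would give a descent variation with margin $1/i$. We may assume that $\epsilon_i$ decreases strictly to $0$.

Let $\vartheta:[0,\infty)\to[0,1]$ be continuous and nondecreasing, with $\vartheta(0)=0$ and $\vartheta(\epsilon_i)=i^{-1/2}$. Put $\varphi(s):=\int_0^s\vartheta$. The function $z\mapsto\varphi(|z|)$ has a bounded, uniformly continuous gradient. Both the function and its gradient vanish at $0$, and

$$\varphi(s)\ge i^{-1/2}s-\epsilon_i\quad\text{for all }s\ge0\text{ and all }i.\tag{15}$$

Write $\Phi(t,x,w):=\varphi(|x-\bar x(t)|)+\varphi(|w|)$. Define $(\tilde S)$, with initial state $(x_0,0)$ and control set $\Omega$, by

$$
\begin{aligned}
\dot x&=f(t,\bar x(t),u)+F(t)(x-\bar x(t)),\qquad \dot w=\varphi(|x-\bar x(t)|),\\
\tilde h_k(t,x,w)&=a_k(t)+\nu_k(t)\cdot(x-\bar x(t))+\Phi(t,x,w),\\
\tilde g_j(x,w)&=b_j+c_j\cdot(x-\bar x(1))+\Phi(1,x,w).
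\end{aligned}
$$

This problem satisfies (H1)–(H2) and (b), and $((\bar x,0),\bar u)$ is admissible with cost $0$.

Take any admissible process $((x,w),u)$ with cost at most $0$. Then $y:=x-\bar x$ belongs to $Y$. By (15), $w(t)\ge i^{-1/2}\int_0^t|y|-\epsilon_i$. Two further uses of (15) give

$$\Phi(t,x(t),w(t))\ge i^{-1}N_y(t)-3\epsilon_i.$$

Hence $y$ satisfies (14) for every $i$, and so $y(1)=0$. The cost is then $\varphi(w(1))\ge0$. This proves (a).

A property of the kind described in the last assertion holds for $(\tilde S)$ by (a), and hence for (S) by (b). $\square$

**Comment.** The comparison problem is time-dependent and, in general, only once differentiable in the state. Theorem 5.2 therefore does not restrict conditions that are valid only for smoother or for autonomous problems, or that use derivatives other than those in (1).

## 6 Example One

Consider the following pathwise variant of the first example in [1]:

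$$\begin{cases}\text{Minimize }x_1(1)\text{ subject to}\\ \dot x(t)=u(t)\in\{(0,0),(1,-2),(-2,1)\}\quad\text{a.e.},\\ x_2(t)\le0\ \text{ for all }t,\qquad x(0)=0.\end{cases}$$

Take $(\bar x,\bar u)\equiv(0,0)$.

**Proposition 6.1** *(a) $(\bar x,\bar u)$ is not a minimizer. (b) It satisfies the first-order minimax condition and the minimum principle on every $[\tau,1]$. (c) It violates the tail minimum principle.*

**Proof** (a): The control equal to $(1,-2)$ on $[0,\frac12]$ and $(-2,1)$ afterwards gives an admissible process with cost $-\frac12$.

(b): The left side of (5) is $u_1\vee u_2$, which is nonnegative on $\Omega$. The multiplier $\lambda_0=0$, $\mu=\delta_\tau$ has $p=0$ on $(\tau,1]$.

(c): Every element of $D_\tau$ has $p(\tau)=(\lambda_0,1-\lambda_0)$. Condition (4) at $\tau$ would require both $\lambda_0\ge\frac23$ and $\lambda_0\le\frac13$. $\square$

## 7 A Single State Constraint

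In this section $N_s=1$ and we omit the index $k$. The additional hypothesis below holds, for example, if $h$ is twice continuously differentiable.

**Theorem 7.1** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be admissible. Suppose that $N_s=1$ and that $t\mapsto\nu(t)$ is Lipschitz continuous. The following are equivalent.*

- *(i) The causal minimax condition holds.*
- *(ii) The tail minimum principle holds.*
- *(iii) There are no $\gamma>0$ and $y\in Y$, with $y(1)\neq0$, satisfying (9) with $|y(\cdot)|$ in place of $N_y(\cdot)$.*
- *(iv) $(\bar x,\bar u)$ is a minimizer for some problem on $\mathbb R^n$ that satisfies (H1)–(H2) and has exactly the first-order data (1).*

**Proof** Theorem 5.1 gives (i)⇒(ii), and Theorem 4.1 gives (iv)⇒(i). For (iii)⇒(iv), repeat the construction in Theorem 5.2 with $|y(\cdot)|$ in place of $N_y(\cdot)$ in (14), with $w$ omitted, and with $\Phi:=\varphi(|x-\bar x(t)|)$. An admissible process with nonpositive cost again has $y(1)=0$, and so has cost $0$.

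It remains to prove (ii)⇒(iii). Let $\mathcal T$ be the set, of full measure, of times at which the tail principle supplies a multiplier. Suppose that $\gamma$ and $y$, with forcing term $e$, violate (iii). In particular,

$$-\nu(t)\cdot y(t)\ge\gamma|y(t)|\quad\text{for }t\in A.\tag{16}$$

Let $t_0<1$ be the last zero of $y$. For $s\in[t_0,1)$, define $y^s\in Y_s$ by $y^s(t):=y(t)-S(t,s)y(s)$ for $t\ge s$. Choose $t_1\in(t_0,1)$ such that $c_j\cdot y^s(1)<0$ for all $j\in I$ and $s\in[t_0,t_1]$. Put

$$\Gamma:=\{s\in[t_0,t_1):\ \nu(t)\cdot y^s(t)<0\ \text{ for all }t\in A\cap(s,1]\}.$$

By (16), $t_0\in\Gamma$.

*Step 1. If $s\in\Gamma\cap\mathcal T$, then $s\in A$ and $\nu(s)\cdot v\ge0$ for all $v\in V(s)$.* Apply (3) to $y^s$ and the multiplier at $s$. The right side is nonnegative. The left side is negative unless $\lambda=0$ and $\mu((s,1])=0$. So $\mu=\delta_s$, $s\in A$ and $p(s)=\nu(s)$. Now use (4) at $s$.

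*Step 2. Every $s\in\Gamma$ is a limit of points of $A\cap(s,1]$.* Otherwise $A\cap(s,1]$ is compact. Since $y^{s'}\to y^s$ uniformly as $s'\downarrow s$, all $s'$ slightly larger than $s$ would then lie in $\Gamma\setminus A$. This contradicts Step 1.

*Step 3. Some $s\in\Gamma\cap\mathcal T$ violates Step 1.* Since $\nu$ is Lipschitz, there is $K\ge0$ such that

$$|\nu(t)\cdot S(t,s)z-\nu(s)\cdot z|\le\gamma K(t-s)|z|\quad\text{for }s\le t,\ z\in\mathbb R^n.$$

Put $\psi(t):=-\exp(-Kt)\,\nu(t)\cdot y(t)$. For $s\in A\cap[t_0,1)$ and $t>s$, (16) gives

$$\nu(t)\cdot y^s(t)\le\nu(t)\cdot y(t)-\big(1+K(t-s)\big)\nu(s)\cdot y(s)\le-\exp(Kt)\big(\psi(t)-\psi(s)\big).\tag{17}$$

The function $\psi$ is Lipschitz, vanishes at $t_0$, and is positive on $A\cap(t_0,1]$. For small $\theta>0$, let $s(\theta)$ be the last time in $A\cap[t_0,1]$ at which $\psi\le\theta$. This time exists and exceeds $t_0$, by Step 2 applied to $t_0$. It is less than $t_1$, since $\psi$ is bounded away from zero on $A\cap[t_1,1]$. By (17), $s(\theta)\in\Gamma$. Step 2 and continuity then give $\psi(s(\theta))=\theta$.

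A Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. We can therefore choose $\theta$ so that $s=s(\theta)$ lies in $\mathcal T$, is a Lebesgue point of $e$ with $e(s)\in V(s)$, and is a point where $\psi'$ exists and is nonzero. Since $\psi(t)>\psi(s)$ for $t\in A\cap(s,1]$, Step 2 gives $\psi'(s)>0$. Dividing (17) by $t-s$ and letting $t\downarrow s$, we find

$$\nu(s)\cdot e(s)\le-\exp(Ks)\,\psi'(s)<0.$$

This contradicts Step 1. $\square$

## 8 Example Two

The equivalence of (i) and (ii) in Theorem 7.1 fails for two linear state constraints, even with autonomous bilinear dynamics. Consider the problem with state $(x,z)\in\mathbb R^2\times\mathbb R^2$:

$$\begin{cases}\text{Minimize }x_1(1)+x_2(1)\text{ subject to}\\ \dot x=vz,\quad\dot z=u,\quad(v,u)\in[0,1]\times[-5,5]^2\quad\text{a.e.},\\ x_1(t)\le0,\ \ x_2(t)\le0\ \text{ for all }t,\qquad x(0)=z(0)=0.\end{cases}$$

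For $i\ge0$, let $J_i:=[2^{-i-1},2^{-i}]$. Put $d_i:=(-5,1)$ for even $i$ and $d_i:=(1,-5)$ for odd $i$. The nominal process is given by

$$\bar x\equiv0,\quad\bar v\equiv0,\quad\bar z(t):=\operatorname{dist}(t,\partial J_i)\,d_i\ \text{ on }J_i,\quad\bar z(0):=0,\quad\bar u:=\dot{\bar z}.$$

**Proposition 8.1** *(a) The nominal process satisfies the tail minimum principle, and hence all the conditions in Theorem 5.1(iii). (b) It violates the causal minimax condition, and so is not a minimizer.*

**Proof** Here $F\equiv0$, $A_1=A_2=[0,1]$ and $\Delta f(t,(v,u))=(v\bar z(t),u-\bar u(t))$.

(a): Given $\tau\in J_i$ with $\tau<1$, let $k$ be the index of the positive coordinate of $d_i$. Take $\mu_k=\delta_\tau$ and all other multipliers zero. Then $p=0$ on $(\tau,1]$, and $p(\tau)\cdot\Delta f(\tau,(v,u))=v\bar z_k(\tau)\ge0$.

(b): Take the variation $y(t)=(\int_0^t\bar z,0)$. Put $m_i:=\int_{J_i}\operatorname{dist}(t,\partial J_i)\,dt=4^{-i-2}$. Summing two geometric series, we obtain, for $t\in J_i$,

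$$\int_0^t\bar z\,ds=m_i\Big(\tfrac4{15}d_{i+1}+\theta d_i\Big)\quad\text{for some }\theta\in\big[\tfrac1{15},\tfrac{16}{15}\big].$$

The two coordinates are $m_i(\theta-\frac43)$ and $m_i(\frac4{15}-5\theta)$, in some order. Both are at most $-m_i/15$. Also $|y|\le7m_i$ on $[0,2^{-i}]$, so $N_y\le14m_i$ on $J_i$. Thus $y$ is a descent variation with margin $1/210$. $\square$

**Comment.** At no point of the nominal trajectory does any velocity point strictly inward for both constraints. At the initial state, every velocity is tangent to both. The descent variation stays feasible because, on each $J_i$, it uses slack created on the earlier intervals. Its starting time $0$ is an accumulation point of these intervals, and the multipliers in (a) do not detect it.

## 9 Endpoint Equality Constraints

Let (SE) be problem (S) with the additional constraint $\Psi(x(1))=0$, where $\Psi:\mathbb R^n\to\mathbb R^d$ is continuously differentiable. Its first-order data also include the Jacobian $Q:=\nabla\Psi(\bar x(1))$, which is padded with a zero column. For a unit vector $\eta\in\mathbb R^d$, let $(S_\eta)$ be problem (S) with the additional inequality $\eta\cdot\Psi(x(1))\le0$.

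**Theorem 9.1** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be admissible for (SE). If it is a minimizer for (SE), then it satisfies the causal minimax condition for $(S_\eta)$, for some unit vector $\eta$. Conversely, if such an $\eta$ exists, then $((\bar x,0),\bar u)$ is a minimizer for a problem of the form (SE) that satisfies (H1)–(H2) and has the padded first-order data.*

**Proof** Suppose that no such $\eta$ exists. Then, for each unit vector $\eta$, there is a descent variation $y$ for (S) with $\eta\cdot Qy(1)<0$. By compactness of the sphere, finitely many descent variations $y^1,\dots,y^q$, with a common margin $\gamma$, suffice for all $\eta$. By separation, $0$ is interior to $\operatorname{co}\{Qy^l(1)\}$.

The affine map $\alpha\mapsto Qy_\alpha(1)$ sends the relative interior of $\Lambda_q$ onto the interior of this convex hull. So there are $\delta,\kappa>0$ and an affine map $z\mapsto\alpha(z)\in\Lambda_q$, defined for $|z|\le\delta$, such that $Qy_{\alpha(z)}(1)=z$ and $\alpha_l(z)\ge\kappa$ for all $l$. With $N=\sum_lN_{y^l}$, (9) gives, for these $\alpha$,

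$$b_j+c_j\cdot y_\alpha(1)\le-\gamma\kappa N(1),\qquad a_k+\nu_k\cdot y_\alpha\le-\gamma\kappa N.$$

Apply Proposition 3.1 with $\varepsilon<\gamma\kappa$ and $\varepsilon|Q|N(1)\le\delta/2$. For small $\sigma$, the trajectories $x_{\alpha(z)}$ satisfy all the inequality constraints and have negative cost. Moreover,

$$|z-\sigma^{-1}\Psi(x_{\alpha(z)}(1))|\le\delta\quad\text{for }|z|\le\delta.$$

By Brouwer's theorem, the continuous map $z\mapsto z-\sigma^{-1}\Psi(x_{\alpha(z)}(1))$ has a fixed point. The corresponding process is admissible for (SE), so $(\bar x,\bar u)$ is not a minimizer.

For the converse, apply the construction of Theorem 5.2 to $(S_\eta)$. In the resulting problem, replace the inequality $\eta\cdot Q(x-\bar x(1))+\Phi(1,x,w)\le0$ by the equation

$$Q(x-\bar x(1))+\Phi(1,x,w)\,\eta=0.$$

This equation implies the inequality, holds at $(\bar x(1),0)$, and has Jacobian $(Q,0)$ there. $\square$

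## Conclusions

The two incomparable conditions of [1] are consequences of one necessary condition, valid under the same hypotheses, which has both a minimax form and a multiplier form. For problems satisfying (H1)–(H2), it is the strongest necessary condition that depends only on the data (1) and is unaffected by padding. For one state constraint with Lipschitz gradient along the trajectory, the padding is unnecessary and the condition is equivalent to the tail minimum principle. For several constraints, we have not determined the strongest condition when the state dimension is held fixed. Nor have we determined what more can be deduced from the data (1) when the problem is known to be twice differentiable.
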